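# Rank recovery and complete independence testing from Chatterjee's correlation matrix when $p\ge Cn\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much is lost when $n$ observations of $p$ continuous variables are reduced to their matrix of pairwise Chatterjee coefficients. If at least $Cn\log n$ of the variables are mutually independent, then with high probability the exact matrix determines the ranks of all $p$ variables, up to relabelling the observations and reversing variables. The remaining variables may be arbitrary. Recovery is also possible when independence is replaced by two-sided bounds on the conditional densities of a specified set of variables. Under complete independence it is impossible for $2\le p\le(2/3-\varepsilon)n$. As a consequence, for $p\ge Cn\log n$ and large $n$, every rank test of complete independence that respects these symmetries is dominated, at every alternative, by a test that uses only the Chatterjee matrix, at a cost of $1/n$ in size. With $Cn^2\log n$ independent or bounded-density variables, the recovery takes polynomial time.

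## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X=(X_1,\dots,X_p)^\top$, whose marginal distribution functions $F_1,\dots,F_p$ are continuous. The hypothesis of interest is
$$H_0:\ X_1,\dots,X_p\ \text{ are mutually independent},\tag{1.1}$$
with $p$ larger than $n$. Rank tests of (1.1) usually begin by reducing the data to a matrix of pairwise coefficients. Quadratic tests then add up its squared entries (Leung and Drton, 2018). Extreme value tests take its largest entry (Han et al., 2017; Drton et al., 2020). A third group combines the two (Shi et al., 2023).

Xia et al. (2024) built tests of all three kinds from the coefficient of Chatterjee (2021). In their simulations these tests do very well against oscillatory dependence, but fall behind the Spearman and Kendall tests against linear dependence. This agrees with the bivariate theory. Chatterjee's test has only trivial power against a Gaussian correlation of order $n^{-1/2}$ (Cao and Bickel, 2020; Shi et al., 2022), and its detection boundary is $n^{-1/4}$ (Auddy et al., 2024).

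The known remedies either modify the coefficient (Lin and Han, 2023; Azadkia and Dette, 2026) or supplement it with another one (Bickel, 2022). The closest work in high dimensions is Dong et al. (2025). They show that under $H_0$ any fixed number of entries of the Chatterjee matrix are asymptotically independent, and that its symmetric part obeys the semicircle law when $p\asymp n$. To regain power in regular models, they combine it with Kendall's matrix.

It is therefore natural to ask whether the loss of power lies in the Chatterjee matrix itself or only in the statistics computed from it. We show that it lies in the statistics, as soon as $p$ exceeds $n$ by a logarithmic factor. We know of no earlier result on recovering ranks from this matrix, at any growth rate of $p$. There are three contributions.

1. The exact matrix determines all the ranks, up to the unavoidable symmetries, when $Cn\log n$ of the variables are independent. Recovery is also possible when a specified set of that size has bounded conditional densities. Under $H_0$ it fails below $p=2n/3$, so the dimension needed is located up to a factor of order $\log n$.

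2. For $p\ge Cn\log n$, tests based on the Chatterjee matrix form an essentially complete class among invariant rank tests of (1.1), up to an error of $1/n$ in size. No assumption on the alternative is needed beyond continuous margins.

3. With $Cn^2\log n$ such variables, linear algebra recovers the ranks in polynomial time. With many more than $n^2$ independent noise variables, a plain average of products of Chatterjee coefficients reproduces the rank distance covariance under local alternatives.

The first result starts from the observation that the parities of the matrix entries reveal the parities of all the ranks. A second data set with the same matrix would induce a map on rankings that preserves both parities and certain additive relations. We show that such a map can seldom differ much from the identity. The four-point argument used for this is in the spirit of linearity testing (Blum et al., 1993) and of the additive quadruples of Gowers (1998). Our separation condition is an analogue of the spark condition in dictionary learning (Aharon et al., 2006).

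Section 2 treats recovery, Section 3 testing, and Section 4 computation. Section 5 discusses the limits of the results, and Appendix A contains the proofs.

**Notation.** Write $[n]=\{1,\dots,n\}$. Its elements index the observations and are called *points*. The set of unordered pairs of points is $\mathcal P$, and $\langle\cdot,\cdot\rangle$ is the inner product on $\mathbb R^{\mathcal P}$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the parameter $\Lambda$ of Assumption 1. Those without subscripts may change from line to line.

## 2 Recovery of the ranks from the Chatterjee matrix

A *ranking* is a bijection $\pi:[n]\to[n]$. Its *ends* are the points of ranks $1$ and $n$. Define $a(\pi),b(\pi)\in\mathbb R^{\mathcal P}$ by
$$a_{ij}(\pi)=I\{|\pi(i)-\pi(j)|=1\},\qquad b_{ij}(\pi)=|\pi(i)-\pi(j)|.$$
The $n-1$ pairs with $a_{ij}(\pi)=1$ are the *edges* of $\pi$. They form a path, and they determine $\pi$ up to its reversal $n+1-\pi$.

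Let $\pi_k(i)$ be the rank of $X_{ik}$ among $X_{1k},\dots,X_{nk}$. We call $\Pi=(\pi_1,\dots,\pi_p)$ the rank array, and $\pi_k$ its $k$th column. Chatterjee's coefficients are
$$\hat\xi_{kl}=1-\frac{3D_{kl}}{n^2-1},\qquad D_{kl}=\langle a(\pi_k),b(\pi_l)\rangle .\tag{2.1}$$
Since $D_{kk}=n-1$, knowing $\hat\Xi=(\hat\xi_{kl})_{k\ne l}$ is the same as knowing the integer matrix $D$. Modulo 2 the sum along a path telescopes, so
$$D_{kl}\equiv\pi_l(i)+\pi_l(j)\pmod 2,\qquad\text{where } i,j \text{ are the ends of }\pi_k.\tag{2.2}$$

Two arrays $\Sigma$ and $\Pi$ are *equivalent*, written $\Sigma\sim\Pi$, if there is a permutation $\tau$ of the points with $\sigma_k\circ\tau\in\{\pi_k,\,n+1-\pi_k\}$ for every $k$. Equivalent arrays have the same matrix. The equivalence class of $\Pi$ is thus the most that can be recovered.

**Assumption 1.** Let $S\subset[p]$ and $\Lambda\ge1$. For every $k\in S$, the conditional law of $F_k(X_k)$ given $(X_l)_{l\in S\setminus\{k\}}$ almost surely has a density on $[0,1]$ with values in $[1/\Lambda,\Lambda]$.

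**Theorem 2.1.** *For every $\Lambda\ge1$ there are constants $C$ and $n_0$ such that the following statements hold when $n\ge n_0$ and $|S|\ge Cn\log n$.*

*(i) There is a map $\Psi$, depending only on $(n,p,S,\Lambda)$, such that under every law satisfying Assumption 1,*
$$\mathrm P\big(\Psi(\hat\Xi)\sim\Pi\big)\ge1-1/n .$$

*(ii) If the variables in $S$ are mutually independent, then with probability at least $1-1/n$ every array with matrix $\hat\Xi$ is equivalent to $\Pi$. In this case recovery requires no knowledge of $S$.*

**Remark 1.** Variables outside $S$ may depend on one another, and on those in $S$, in any way. There is no upper bound on $p$.

Assumption 1 also allows every pair of variables to be dependent. For example, let $X_k=f_k(T)+\varepsilon_k$, where $T$ is a common clock and the $f_k$ are measurable functions bounded by $B$. Let the errors be i.i.d., independent of $T$, with an $L$-Lipschitz log-density on $\mathbb R$. Laplace, logistic and Student errors qualify. The conditional and marginal densities of $X_k$ are both mixtures of shifts of the error density by at most $B$. Assumption 1 therefore holds with $S=[p]$ and $\Lambda=e^{2BL}$, however fast the $f_k$ oscillate.

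The dimension cannot be lowered by more than a logarithmic factor.

**Theorem 2.2.** *Fix $\varepsilon>0$. Under $H_0$, if $2\le p\le(2/3-\varepsilon)n$ and $n\to\infty$, then*
$$\sup_\Psi\ \mathrm P\big(\Psi(\hat\Xi)\sim\Pi\big)\to0 .$$

## 3 Complete independence tests based on the Chatterjee matrix

A rank test is a function $\varphi(\Pi)\in[0,1]$, the probability of rejection. It is *invariant* if it is constant on equivalence classes. Tests based on squares or absolute values of Spearman's or Kendall's coefficients are invariant, as are tests based on the Bergsma–Dassios coefficient. Given $\varphi$, define
$$\varphi^*(\hat\Xi)=\max\{\varphi(\Sigma):\ \Sigma\text{ has Chatterjee matrix }\hat\Xi\}.$$

**Theorem 3.1.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $p\ge Cn\log n$ and every invariant rank test $\varphi$,*

*(i) $\mathrm E\,\varphi^*(\hat\Xi)\le \mathrm E\,\varphi(\Pi)+1/n$ under $H_0$;*

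*(ii) $\mathrm E\,\varphi^*(\hat\Xi)\ge \mathrm E\,\varphi(\Pi)$ under every law with continuous margins.*

**Remark 2.** In this range of $p$, every power guarantee for an invariant rank test passes to a test based on $\hat\Xi$ alone.

1. The maximum tests of Han et al. (2017) and Drton et al. (2020) detect sparse Gaussian correlations at the optimal rate $(\log p/n)^{1/2}$, under the growth conditions of those papers. The Chatterjee matrix attains this rate as well.

2. Let $(X_1,X_2)$ be bivariate normal with correlation $h/\sqrt n$. The two-sided normal scores test is invariant and has the same limiting power as Pearson's test (Hájek et al., 1999). A function of $\hat\Xi$ therefore achieves this power, although the usual test based on $\hat\xi_{12}$ has limiting power equal to its level.

3. Suppose a class of alternatives is closed under changing the signs of variables. Averaging a rank test over the symmetries then preserves its size and does not reduce its minimum power. For such minimax problems, invariance is no restriction.

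## 4 Recovery in polynomial time

The map in Theorem 2.1 uses exhaustive search. In larger dimensions it can be replaced by the following procedure, which does not use $S$ or $\Lambda$.

**Step 1.** List the distinct rows of $D$ modulo 2, and call three of them a triangle if they add up to zero. Name one row $\{1,2\}$. Choose a triangle containing it, and name the other two rows $\{1,3\}$ and $\{2,3\}$. Give each remaining triangle through $\{1,2\}$ a new label $x$. Of its other two rows, name $\{1,x\}$ the one that lies in a triangle with $\{1,3\}$. Reading row $\{1,x\}$ as $(\pi_l(1)+\pi_l(x))_{l\le p}$ gives $b(\pi_l)$ modulo 2 for every $l$.

**Step 2.** For $e\in\mathcal P$ and $k\in[p]$, declare $e$ to be an edge of $\pi_k$ exactly when row $k$ of $D$ is outside the real span of the rows $l$ for which $b_e(\pi_l)$ is even.

**Theorem 4.1.** *For every $\Lambda\ge1$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and Assumption 1 holds for some $S$ with $|S|\ge Cn^2\log n$, then Steps 1 and 2 return the class of $\Pi$ with probability at least $1-1/n$. They run in time polynomial in $n$ and $p$.*

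Part of this phenomenon is visible without any arithmetic. Put
$$Q=\frac1{p-2}\sum_{k=3}^p\hat\xi_{k1}\hat\xi_{k2}.$$
Let $\Omega_n$ be the U-centred squared distance covariance (Székely and Rizzo, 2014) of the scaled ranks $\pi_1/n$ and $\pi_2/n$.

**Proposition 4.1.** *Let $X_3,\dots,X_p$ be mutually independent and independent of $(X_1,X_2)$. Suppose that the law of $(\pi_1,\pi_2)$ is contiguous to its law under $H_0$. If $n\to\infty$ and $p/n^2\to\infty$, then*
$$n^2Q=\frac{9n^4(n-3)}{(n^2-1)^2}\,\Omega_n+o_{\mathrm P}(1).$$

**Remark 3.** Each coefficient in $Q$ compares two independent variables and estimates zero. Nevertheless, their products recover the rank distance covariance of $X_1$ and $X_2$ on the scale of its null fluctuations.

## 5 Discussion

A single Chatterjee coefficient discards most of the information about smooth dependence. For $p\ge Cn\log n$, the matrix of all coefficients is as good as the ranks for invariant tests of complete independence. The conclusion has the following limits.

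1. We have not closed the gap between $2n/3$ and $Cn\log n$.
2. Theorem 2.2 concerns recovery. It does not assert a loss of power below $2n/3$.
3. Theorems 2.1, 3.1 and 4.1 use the exact entries, which takes about $2\log_{10}n$ decimal digits. They say nothing about more coarsely rounded matrices.
4. The constants are large and $\varphi^*$ is not proposed as a practical test, so we report no numerical study.

## A Appendix

Throughout, $n$ is sufficiently large in terms of $\Lambda$. Call a random ranking *diffuse* if it consists of the ranks of independent variables $U_1,\dots,U_n$ whose densities $f_i$ on $[0,1]$ lie in $[1/\Lambda,\Lambda]$. Under Assumption 1, each $\pi_k$ with $k\in S$ is diffuse conditionally on the data in any set of other columns in $S$. Bounds for one diffuse ranking can therefore be multiplied over columns by successive conditioning.

The *successor* of a point $u$ is the point of rank $\pi(u)+1$. When it exists, let $\pi^u$ be the ranking obtained by exchanging the two. For fixed $u$, the map $\pi\mapsto\pi^u$ is injective. Put $\theta=(1+\Lambda^4)^{-1}$.

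**Lemma A.1.** *Let $\pi$ be diffuse.*

*(i) Two rankings that differ by exchanging two points have probabilities within a factor $\Lambda^4$ of each other.*

*(ii) Fix disjoint pairs of consecutive ranks, called blocks. Condition on the sorted values of $U$, on the unordered pair of points in each block, and on the points at all other ranks. Then the orientations of the blocks are independent, and each orientation has probability at least $\theta$.*

*(iii) Prescribe the points occupying the lowest $t'$ and the highest $t-t'$ ranks, where $0\le t'\le t\le3$. Let $u$ be another point, and let $V$ be a set of at least $n/3$ further points. With probability at least $cn^{-t}$, the prescription holds, the successor $v$ of $u$ belongs to $V$, and $U_u,U_v\in[1/4,3/4]$.*

**Proof of Lemma A.1.** Given the sorted values, an assignment of them to the points has probability proportional to $\prod_if_i(U_i)$. This product factorizes over blocks, and one exchange alters it by a factor of at most $\Lambda^4$. This proves (i) and (ii).

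For (iii), let $\eta=1/(8\Lambda n)$ and fix $v\in V$. Place the prescribed points in consecutive intervals of length $\eta$ at the ends of $[0,1]$. Place $U_u$ in $[1/4,1/2]$ and $U_v$ in $(U_u,U_u+\eta)$. All other points avoid these $t+1$ short intervals with conditional probability at least $1-4n\eta\Lambda=1/2$. The whole event has probability at least $(\eta/\Lambda)^{t+1}/(8\Lambda)$. The events for different $v$ are disjoint, and summing over $V$ gives the bound. $\square$

**Lemma A.2.** *Let $\pi$ be diffuse and let $z\in\mathbb R^{\mathcal P}$ be nonzero.*

*(i) $\mathrm P(\langle z,b(\pi)\rangle\ne0)\ge c$.*

*(ii) If $z$ has at least $n^{3/4}$ nonzero entries, and at most 8 at any point, then $\mathrm P(\langle z,b(\pi)\rangle=0)\le n^{-1/4}$.*

*(iii) If $\emptyset\ne T\subsetneq[n]$, then $\sum_{i\in T}\pi(i)$ is odd with probability at least $c$.*

**Proof of Lemma A.2.** If $u$ has successor $v$, put
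$$\Delta_u=\langle z,b(\pi^u)-b(\pi)\rangle=\sum_{x\ne u,v}(z_{ux}-z_{vx})\operatorname{sgn}\{\pi(u)-\pi(x)\}.$$
Put $\Delta_u=0$ if $u$ has no successor. Call $u$ *exposed* if, for some $w\ne u$, the set $V=\{v\notin\{u,w\}:z_{vw}\ne z_{uw}\}$ has at least $n/3$ elements. We claim that
$$\mathrm P(\Delta_u\ne0)\ge c\qquad\text{for every exposed }u.\tag{A.1}$$

To see this, apply Lemma A.1(iii) with $t=0$ to the points other than $w$, and let $U_w'$ be an independent copy of $U_w$. With probability at least $c$, the event of that lemma occurs, $U_w<1/4$ and $U_w'>3/4$. Replacing $U_w$ by $U'_w$ then preserves the successor $v$ and changes $\Delta_u$ by $-2(z_{uw}-z_{vw})\ne0$. The two values of $\Delta_u$ have the same law, which proves (A.1).

(i) The assertion is trivial if $z$ is constant. Otherwise some row $(z_{xw})_{x\ne w}$ is not constant, and a point $u$ carrying its least frequent value is exposed. If $\Delta_u\neq0$, then $\langle z,b(\cdot)\rangle$ is nonzero at $\pi$ or at $\pi^u$. Lemma A.1(i) gives
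$$\mathrm P(\Delta_u\ne0)\le(1+\Lambda^4)\,\mathrm P(\langle z,b(\pi)\rangle\ne0).$$

(ii) At least $n^{3/4}/4$ points meet a nonzero entry, and all of them are exposed. So $Y=\#\{u:\Delta_u\ne0\}$ has mean at least $cn^{3/4}$.

Changing one $U_x$ changes $Y$ by at most 19. Indeed, it affects only $x$, its old and new predecessors, and those $u$ for which $u$ or its successor shares a nonzero entry with $x$. The bounded differences inequality (McDiarmid, 1989) yields $\mathrm P(Y<\mathrm EY/2)\le e^{-c\sqrt n}$.

Outside this event, one of the block systems $\{1,2\},\{3,4\},\dots$ and $\{2,3\},\{4,5\},\dots$ has at least $\mathrm EY/4$ blocks with nonzero $\Delta$. Fix a system and condition as in Lemma A.1(ii). Then $\langle z,b(\pi)\rangle$ is an affine function of the orientations. Its coefficients are the values of $\Delta$ at the blocks, up to sign, and their absolute values are fixed by the conditioning.

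For independent variables $Z_j$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) gives
$$\sup_x\mathrm P\Big(\sum_j Z_j=x\Big)\le C\Big\{\sum_j\big(1-\sup_x\mathrm P(Z_j=x)\big)\Big\}^{-1/2}.$$
The probability in (ii) is therefore at most $e^{-c\sqrt n}+Cn^{-3/8}\le n^{-1/4}$.

(iii) Take $u$ in the smaller of $T$ and its complement, and let $V$ be the other set. With probability at least $c$ the successor of $u$ lies in $V$. The sum then has different parities at $\pi$ and $\pi^u$, and we conclude as in (i). $\square$

A set $K$ of columns is *separating* in an array $\Sigma$ if no nonzero vector of the form
$$z=a(\rho_1)+a(\rho_2)-a(\rho_3)-a(\rho_4),\qquad\rho_1,\dots,\rho_4\text{ rankings},\tag{A.2}$$
is orthogonal to all $b(\sigma_k)$, $k\in K$. Taking $\rho_2=\rho_4$ shows that the numbers $\langle a(\rho),b(\sigma_k)\rangle$, $k\in K$, then determine $a(\rho)$.

Let $s=\lceil C_0n\rceil$ and $G=\lceil C_1\log n\rceil$. Fix disjoint sets $K_1,\dots,K_G\subset S$ of size $s$, with union $S_0$. The *end graph* of $\Sigma$ is the multigraph on $[n]$ that has, for each $k\in S_0$, one edge joining the ends of $\sigma_k$. Call $\Sigma$ *regular* if the following conditions hold.

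- **(R1)** The end graph is 5-connected.
- **(R2)** If $|T|$ is even and $\sum_{i\in T}\sigma_l(i)$ is even for all $l\in S_0$, then $T=\emptyset$ or $T=[n]$.
- **(R3)** Each $K_g$ is separating.

These conditions depend only on the equivalence class of $\Sigma$.

**Lemma A.3.** *If $C_0$ and $C_1$ are large enough, then $\Pi$ is regular with probability at least $1-n^{-2}$.*

**Proof of Lemma A.3.** By Lemma A.1(iii), a given pair is the pair of ends of a diffuse ranking with probability at least $c/n^2$. If (R1) fails, then after deleting at most four points some set of $j$ points, $1\le j\le n/2$, has no edge to the remaining ones, of which there are at least $n/3$. This has probability at most
$$\sum_{j\ge1}n^{4+j}\exp(-cjGs/n)\le n^{-3}.$$
By Lemma A.2(iii), (R2) fails with probability at most $2^n(1-c)^{Gs}\le e^{-n}$.

A vector (A.2) has entries in $\{0,\pm1,\pm2\}$, and at most 8 nonzero entries at any point. There are at most $n^{4n}$ such vectors. At most $(2n^2)^{n^{3/4}}\le e^n$ of them have fewer than $n^{3/4}$ nonzero entries. By Lemma A.2(i) and (ii), (R3) fails with probability at most
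$$G\{e^n(1-c)^s+n^{4n-s/4}\}\le2Ge^{-n}.\qquad\square$$

**Lemma A.4.** *Suppose that two regular arrays $\Pi$ and $\Sigma$ have the same matrix on $S_0\times S_0$. After a relabelling of the points of $\Sigma$, we have $b(\sigma_l)\equiv b(\pi_l)\pmod2$ for all $l\in S_0$.*

**Proof of Lemma A.4.** Regard $H\subset S_0$ as a set of edges of the end graph of $\Pi$. Let $\partial H$ be its set of points of odd degree, which has even size. By (2.2), the rows of $(D_{kl})_{k,l\in S_0}$ indexed by $H$ add up to zero modulo 2 exactly when $\sum_{i\in\partial H}\pi_l(i)$ is even for all $l\in S_0$. If $|H|<n/2$, then $\partial H\ne[n]$, so by (R2) this happens exactly when $\partial H=\emptyset$.

By Menger's theorem, a 5-connected graph has diameter at most $(n+3)/5$. The fundamental cycles of a breadth-first spanning tree thus have length less than $n/2$, and they generate the cycle space. Hence the matrix determines the cycle space. The same reasoning applies to $\Sigma$, so the two end graphs have the same cycles.

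We now use Whitney's theorem (Whitney, 1932; Oxley, 2011, Section 5.3). If two loopless multigraphs without isolated vertices have the same edge set and the same cycles, and one of them is 3-connected, then the identity map on edges is induced by a bijection of vertices.

After relabelling, $\sigma_k$ and $\pi_k$ therefore have the same ends for every $k\in S_0$. By (2.2), $\sigma_l-\pi_l$ has the same parity at the two ends of every edge of the end graph. That graph is connected, so $\sigma_l-\pi_l$ is constant modulo 2. $\square$

The next lemma is the main step. Fix deterministic rankings $(\pi_k,\sigma_k)_{k\in K}$ such that $K$ is separating for $(\sigma_k)$. Say that $\sigma$ *matches* $\pi$ if
$$\langle a(\sigma),b(\sigma_k)\rangle=\langle a(\pi),b(\pi_k)\rangle\quad\text{for all }k\in K,\tag{A.3}$$
$$\langle a(\sigma_k),b(\sigma)\rangle=\langle a(\pi_k),b(\pi)\rangle\quad\text{for all }k\in K,\tag{A.4}$$
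$$b(\sigma)\equiv b(\pi)\pmod2.\tag{A.5}$$
Let $M$ be the set of rankings that have a match. For $\pi\in M$, separation and (A.3) show that $a^*(\pi):=a(\sigma)$ does not depend on the match chosen. An edge of $\sigma$ that is not an edge of $\pi$ is called *wrong*. Let $r(\pi)$ be the number of wrong edges, and put $r(\pi)=0$ for $\pi\notin M$.

**Lemma A.5.** *There is $\lambda>0$, depending only on $\Lambda$, with the following property. If $a(\sigma_k)\ne a(\pi_k)$ for some $k\in K$, then every diffuse $\pi$ satisfies*
$$\mathrm E\big[I\{\pi\in M\}\,e^{\lambda r(\pi)}\big]\le1 .$$

**Proof of Lemma A.5.** *Step 1: four coupled rankings.* Independently of $U$, give the indices $t\in[n-1]$ independent uniform labels in $\{0,1,2\}$. Call $t$ *active with colour $j\in\{1,2\}$* if its label is $j$ and all other labels within distance 2 are zero. Each active $t$ defines a block $\{t,t+1\}$. Any two blocks have between them a rank that belongs to no block.

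Given the labels and the information in Lemma A.1(ii), draw an independent copy of the orientation of every block. Let $\pi^{00}=\pi$. Let $\pi^{10}$, $\pi^{01}$ and $\pi^{11}$ use the new orientations in the blocks of colour 1, of colour 2, and of both colours, respectively. All four rankings have the law of $\pi$. A pair of consecutive ranks meets at most one block, so
$$a(\pi^{00})+a(\pi^{11})=a(\pi^{10})+a(\pi^{01}).\tag{A.6}$$

Conditionally, the four rankings have the form $(A,B)$, $(A',B)$, $(A,B')$, $(A',B')$, where $A,A',B,B'$ are independent and primes denote copies. Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality, give for every set $M'$ of rankings
$$\mathrm P(\text{all four lie in }M')\ge\mathrm P(\pi\in M')^4 .\tag{A.7}$$
If all four lie in $M$, then (A.3), (A.6) and separation imply
$$a^*(\pi^{00})+a^*(\pi^{11})=a^*(\pi^{10})+a^*(\pi^{01}).\tag{A.8}$$

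*Step 2: wrong edges obstruct (A.8).* Let $\pi\in M$ have a wrong edge $f=\{u,v\}$, with $x=\pi(u)<y=\pi(v)$. By (A.5), $y-x$ is odd. It is not 1, so $y-x\ge3$. Put $t=\max(x-1,1)$ and $t'=\min(y,n-1)$. Then $x\in\{t,t+1\}$, $y\in\{t',t'+1\}$ and $t'-t\ge3$.

Say that $f$ is *caught* if $t$ is active with colour 1, $t'$ is active with colour 2, and both new orientations differ from the old ones. In that case exactly one of $u,v$ moves by one rank in $\pi^{10}$, and likewise in $\pi^{01}$. Thus $b_f(\pi^{10})$ and $b_f(\pi^{01})$ are even.

If all four rankings were in $M$, then by (A.5) the right side of (A.8) would vanish at $f$. But the left side is at least 1 there. Therefore
$$\text{if a wrong edge is caught, then one of }\pi^{10},\pi^{01},\pi^{11}\text{ is not in }M.\tag{A.9}$$

*Step 3: an exponential bound.* Condition on $U$. The labels remain independent and uniform. The changes of orientation can be generated by further independent coins, one for each index, each with success probability at least $\theta$. Each wrong edge is thus caught with probability at least $c_0=3^{-10}\theta^2$. This event involves only labels and coins with indices in $[x-3,x+2]\cup[y-3,y+2]$.

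Every point meets at most two wrong edges. From $m$ wrong edges we can therefore choose greedily at least $m/44$ whose index sets are disjoint. These are caught independently. With $M_m=\{\pi\in M:r(\pi)\ge m\}$, (A.7) and (A.9) give
$$\mathrm P(\pi\in M_m)^4\le(1-c_0)^{m/44}.$$
Hence, for some $c_1>0$,
$$\mathrm P(\pi\in M_m)\le e^{-c_1m}.\tag{A.10}$$

*Step 4: a match fails to exist with probability bounded below.* Put $\delta=\mathrm P(\pi\notin M)$. By (A.9), $c_0\,\mathrm P(\pi\in M_1)\le3\delta$.

If $\pi\in M\setminus M_1$, its match has the same edges, so $b(\sigma)=b(\pi)$. Then (A.4) gives $\langle a(\sigma_k)-a(\pi_k),b(\pi)\rangle=0$ for all $k\in K$. One of these vectors is nonzero, so by Lemma A.2(i) this has probability at most $1-c$. Thus $1-\delta\le1-c+3\delta/c_0$, which implies $\delta\ge c_2>0$.

Combining this with (A.10), for $\lambda\le c_1/2$ we obtain
$$\mathrm E\big[I\{\pi\in M\}e^{\lambda r(\pi)}\big]\le1-c_2+(e^\lambda-1)\sum_{m\ge1}e^{-c_1m/2}.$$
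The right side is at most 1 when $\lambda$ is small enough. $\square$

**Lemma A.6.** *Fix $e=\{i,j\}$, and let $L\subset\{w\in\mathbb R^{\mathcal P}:w_e=0\}$ be a subspace of dimension $d\ge1$. For diffuse $\pi$,*
$$\mathrm P\big(b_e(\pi)\text{ is even and }a(\pi)\not\perp L\big)\ge cd/n^2 .$$

**Proof of Lemma A.6.** Consider a prescription of $t$ points as in Lemma A.1(iii) that leaves one of $i,j$ free, say $j$. Then
$$\mathrm P\big(\text{the prescription holds and }b_e(\pi)\text{ is even}\big)\ge cn^{-t}.\tag{A.11}$$
To see this, take $u=j$ in that lemma, and let $V$ consist of the unprescribed points other than $i,j$. Passing to $\pi^j$ preserves the prescription and changes the parity of $b_e$. Lemma A.1(i) now gives (A.11).

The space $L$ projects bijectively onto some $d$ coordinates, none of which is $e$. Choose $w\in L$ taking $d$ distinct nonzero values on them. Call the points outside $e$ *inner*. For $u\in[n]$, let row $u$ consist of the entries $w_{ux}$ with $x\ne u$ inner. Let $\mu_u$ be a most frequent value in that row, let $h_u$ count the entries different from $\mu_u$, and put $h=\sum_uh_u$.

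If $u,x$ are inner and $\mu_u\ne\mu_x$, then $w_{ux}$ is counted in $h$. So the $\mu_u$ take at most $h+3$ values. Every coordinate other than $e$ appears in some row, and hence $d\le2h+3$.

Suppose first that $h\ge1$, so that $h\ge d/5$. There are at least $(n-3)h$ triples $(x,y,u)$ of distinct points with $x,y$ inner and $w_{ux}\ne w_{uy}$. By (A.11), with probability at least $ch/n^2$ such a triple occupies ranks $1,2,3$ and $b_e$ is even. Exchanging ranks 1 and 2 then preserves $b_e$ and changes $\langle w,a(\pi)\rangle$. The claim follows from Lemma A.1(i).

Suppose next that $h=0$, so that $d\le3$. Then $w$ equals a constant $\gamma$ on pairs of inner points. It equals constants $\gamma_i$ and $\gamma_j$ on the pairs joining $i$ and $j$, respectively, to inner points. When $b_e$ is even, $\langle w,a(\pi)\rangle$ equals
$$(n-5)\gamma+2\gamma_i+2\gamma_j,\qquad(n-4)\gamma+\gamma_i+2\gamma_j,\qquad(n-4)\gamma+2\gamma_i+\gamma_j,$$
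according as neither of $i,j$ is an end, only $i$ is, or only $j$ is. Summing (A.11) over the possible ends shows that each case has probability at least $c/n$. The three numbers cannot all vanish, because $w\ne0$. $\square$

**Proof of Theorem 2.1.** Take $C_1$ large enough that also $\lambda(G-1)\ge9\log n$. We first show that
$$\mathrm P\big(\Pi\text{ is regular and some regular }\Sigma\not\sim\Pi\text{ has the same matrix}\big)\le n^{-2}.\tag{A.12}$$

On this event, relabel $\Sigma$ as in Lemma A.4. Let $w_k$ be the number of edges of $\sigma_k$ that are not edges of $\pi_k$. Choose the group $K=K_g$ for which $W=\sum_{k\in K}w_k$ is smallest.

If $W=0$, then $b(\sigma_k)=b(\pi_k)$ on $K$. Separation and (2.1) give $a(\sigma_l)=a(\pi_l)$ for every $l\in[p]$, contrary to $\Sigma\not\sim\Pi$. So $W\ge1$. With matching defined by $(\pi_k,\sigma_k)_{k\in K}$, the ranking $\sigma_l$ matches $\pi_l$ for each $l\in S_0\setminus K$. By the minimality of $W$,
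$$\pi_l\in M\ \text{ for all }l\in S_0\setminus K,\qquad\sum_{l\in S_0\setminus K}r(\pi_l)\ge(G-1)W.\tag{A.13}$$

Now fix $g$ and condition on the data in the columns $K_g$. Fix a separating family $(\sigma_k)_{k\in K_g}$ having in total $W\ge1$ edges that are not edges of the corresponding $\pi_k$. Lemma A.5 and successive conditioning give
$$\mathrm E\prod_{l\in S_0\setminus K_g}I\{\pi_l\in M\}\,e^{\lambda r(\pi_l)}\le1 .$$
By Markov's inequality, (A.13) has conditional probability at most $e^{-\lambda(G-1)W}\le n^{-9W}$.

Up to reversals, which do not affect matching, such a family is specified by the $W$ edges removed and the $W$ edges added. There are at most $(sn)^W(sn^2)^W\le n^{6W}$ choices. The probability in (A.12) is therefore at most $G\sum_{W\ge1}n^{-3W}\le n^{-2}$.

(i) Let $\Psi$ return a regular array with the given matrix whenever one exists. By Lemma A.3 and (A.12), it fails with probability at most $2n^{-2}$.

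(ii) Consider first only the columns in $S_0$. They are independent and uniform. Call an equivalence class *good* if it is regular and no other regular class has its matrix. The class of $\Pi$ is good with probability at least $1-2n^{-2}$.

Distinct good classes have distinct matrices. Hence the good classes that share their matrix with another class inject into the irregular classes. Every class has between $n!\,2^{|S_0|-1}$ and $n!\,2^{|S_0|}$ elements, because a symmetry that fixes an array is determined by whether it reverses the first column. These good classes therefore have total probability at most twice that of the irregular classes, which gives at most $2n^{-2}$.

So with probability at least $1-4n^{-2}$, the array $\Pi$ is regular and every $\Sigma$ with the same matrix is equivalent to $\Pi$ on $S_0$. Separation of $K_1$ extends the equivalence to all $p$ columns, as in the case $W=0$. $\square$

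**Proof of Theorem 2.2.** Put $m=p(p-1)$. Under $H_0$, Lemma 2 of Zhang (2023) gives
$$\mathrm E\hat\xi_{kl}^2=\frac{(n-2)(4n-7)}{10(n-1)^2(n+1)}\le\frac1n .$$
Let $R=n^{3/2}\sqrt{\log n}$. By Markov's inequality, with probability at least $1-1/\log n$ the vector $(D_{kl})_{k\ne l}\in\mathbb Z^m$ lies in a fixed ball of radius $R\sqrt m$. A volume comparison shows that this ball contains at most $(CR)^m$ integer vectors.

A map $\Psi$ is correct on at most one class for each of these vectors, and a class has probability at most $2^p(n!)^{1-p}$. Thus
$$\mathrm P\big(\Psi(\hat\Xi)\sim\Pi\big)\le\frac1{\log n}+\Big\{\frac{4(CR)^p}{n!}\Big\}^{p-1}.$$
The logarithm of the expression in braces is at most $-\tfrac32\varepsilon n\log n+O(n\log\log n)$, which tends to $-\infty$. $\square$

**Proof of Theorem 3.1.** The array $\Pi$ is among those in the maximum defining $\varphi^*$. Hence $\varphi^*(\hat\Xi)\ge\varphi(\Pi)$ always, which proves (ii). Under $H_0$, Theorem 2.1(ii) and invariance give $\varphi^*(\hat\Xi)=\varphi(\Pi)$ with probability at least $1-1/n$. This proves (i). $\square$

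**Proof of Theorem 4.1.** For $C$ large, each of the following properties holds for the columns in $S$ with probability at least $1-n^{-2}$.

- (a) Every pair of points is the pair of ends of some column.
- (b) Condition (R2) holds.
- (c) The vectors $b(\pi_l)$ span $\mathbb R^{\mathcal P}$.
- (d) For every $e$, the vectors $a(\pi_l)$ with $b_e(\pi_l)$ even span $\{x\in\mathbb R^{\mathcal P}:x_e=0\}$.

Property (a) follows from Lemma A.1(iii) and a union bound, and (b) from Lemma A.3.

For (d), note that the vectors in question lie in the stated hyperplane. Reveal the columns one at a time. After $t$ columns, let $d_t$ be the dimension of the orthogonal complement, within the hyperplane, of the vectors collected so far. Lemma A.6 gives $\mathrm Ed_{t+1}\le(1-c/n^2)\mathrm Ed_t$. Hence $\mathrm Ed_{|S|}\le n^{-4}$, and a union bound over $e$ proves (d). Property (c) follows in the same way from Lemma A.2(i).

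All four properties persist when the columns outside $S$ are added. By (b) and (2.2), two rows of $D$ agree modulo 2 exactly when the corresponding rankings have the same ends. Likewise, three distinct rows add up to zero exactly when their pairs of ends form a triangle. By (a), two pairs lie in a common triangle exactly when they share a point. Step 1 is therefore correct up to a relabelling of the points.

By (c) and (2.1), the real linear relations among the rows of $D$ are exactly those among the vectors $a(\pi_k)$. By (d), row $k$ belongs to the span in Step 2 exactly when $a_e(\pi_k)=0$. So Step 2 finds all edges of all columns.

Both steps need only polynomially many comparisons and rank computations, on integer matrices with entries at most $n^2$. $\square$

**Proof of Proposition 4.1.** Write
$$b_{ij}(\pi_1)=\frac{n+1}3+g_i+g_j+\tilde b_{ij},\qquad\sum_ig_i=0,\qquad\sum_{j\ne i}\tilde b_{ij}=0,$$
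and define $g'$ and $\tilde b'$ from $\pi_2$ in the same way. Then $|g_i|,|g_i'|\le n$, and by definition
$$\Omega_n=\frac1{n^3(n-3)}\sum_{i\ne j}\tilde b_{ij}\tilde b'_{ij}.$$
If $I,J$ are the ends of $\pi_k$, then
$$\hat\xi_{k1}=-\frac{3}{n^2-1}\big\{\langle a(\pi_k),\tilde b\rangle-g_I-g_J\big\}.$$

Condition on $(\pi_1,\pi_2)$, so that $\pi_k$ is uniform for $k\ge3$. Put $\beta=\sum_{i\ne j}\tilde b_{ij}\tilde b'_{ij}/\{n(n-1)\}$. For the edges $f,f'$ at two given positions of the path, the zero row sums give
$$\mathrm E\,\tilde b_f\tilde b'_{f'}=\beta,\qquad-\frac{\beta}{n-2},\qquad\frac{2\beta}{(n-2)(n-3)},$$
according as the edges are equal, adjacent or disjoint. These cases occur for $n-1$, $2(n-2)$ and $(n-2)(n-3)$ ordered pairs of positions, so their total contribution is $(n-1)\beta$. The cross terms with $g$ and $g'$ vanish, again by the zero row sums. Therefore
$$\mathrm E(Q\mid\pi_1,\pi_2)=\frac9{(n^2-1)^2}\Big\{n^2(n-3)\Omega_n+\frac{2(n-2)}{n(n-1)}\sum_ig_ig_i'\Big\}.$$

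Under $H_0$, the sum $\sum_ig_ig_i'$ has mean zero and variance $(\sum_i g_i^2)^2/(n-1)=O(n^5)$. Its contribution to $n^2Q$ is thus $O_{\mathrm P}(n^{-1/2})$ under $H_0$, and it is $o_{\mathrm P}(1)$ under contiguous laws.

The summands of $Q$ are conditionally i.i.d. Their second moment is $O(n^{-2})$, by the Cauchy–Schwarz inequality and the null moment $\mathrm E\hat\xi_{k1}^4=O(n^{-2})$ from Lemma 2.1 of Xia et al. (2024). Hence
$$n^2\{Q-\mathrm E(Q\mid\pi_1,\pi_2)\}=O_{\mathrm P}(n/\sqrt p)=o_{\mathrm P}(1).\qquad\square$$
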